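# Regression Without Sampling: The Evaluation Complexity of Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional diffusion model can serve as a regression estimator: one generates many responses at a covariate value and averages them. Accuracy $\varepsilon$ then costs at least order $\varepsilon^{-2}$ network evaluations, and at least order $\varepsilon^{-14}$ with the tuning of Jiao, Kang, Liu, Peng and Zuo. We determine how far this cost can be reduced. If the learned drift has $L^2$ error $\delta$, then $Q$ parallel evaluations recover the conditional mean of a response in the unit ball of $\mathbb R^d$ to within $O(Q\delta^{Q/(Q+1)})$, uniformly in $d$. No adaptive randomized method improves this exponent when $d\ge 3Q+2$, and none beats order $Q^{-9/2}\delta^{2Q/(2Q+1)}$ in any dimension. Hence $\Theta(\log(1/\delta)/\log\log(1/\delta))$ evaluations are necessary and sufficient to come within a factor $\log^2(1/\delta)$ of the unavoidable error $\delta$. In contrast, the conditional median of one coordinate requires at least $\varepsilon^{-2(d-1)/(d+3)+o(1)}$ evaluations.

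**KEY WORDS:** Conditional diffusion model, Nonparametric regression, Query complexity, Lower bounds, Total positivity.

## 1 Introduction

Let $X$ be a covariate and $Y\in\mathbb R^d$ a response, with regression function
$$f_0(x)=\mathbb E(Y\mid X=x).$$
Jiao, Kang, Liu, Peng and Zuo [1] construct confidence intervals for $f_0(x)$ in two stages. They first train a network $\widehat s$ to approximate the drift of a reverse diffusion. They then simulate the diffusion $M$ times at $x$ and form a normal interval around the sample mean.

The second stage must be repeated for every prediction, and it is expensive. Write $n$ for the training size, $d_{\mathcal X}$ for the dimension of $X$, and
$$\gamma=\frac1{(d+3)(d_{\mathcal X}+d+3)}.$$
Theorems 4.1 and 4.2 of [1] require $M\le n^\gamma$ and at least order $n^{6\gamma}$ steps per trajectory. An interval of length $\varepsilon\asymp M^{-1/2}$ therefore uses at least order $\varepsilon^{-14}$ evaluations of $\widehat s$. Better samplers shorten the trajectories, but the Monte Carlo factor $\varepsilon^{-2}$ remains.

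We ask how many evaluations are needed when all that is known about the network is the kind of $L^2$ guarantee proved in [1]. For the mean, the answer is slightly less than logarithmic, and an optimal method generates no samples.

### 1.1 Main Contributions

- We construct an estimator and a confidence region from $Q$ parallel evaluations (Theorem 4.1). Under the training guarantee of [1], $O(\log n/\log\log n)$ evaluations give a region of smaller order than the interval in [1].
- We prove lower bounds against all adaptive randomized methods (Theorems 4.2 and 4.3). They determine the number of evaluations up to a constant factor in every dimension, and the exact error exponent when $d\ge3Q+2$.
- Quantile regression is proposed in [1] as a next step. We show that for $d\ge2$ it has polynomial cost, with an exponent that approaches the Monte Carlo value 2 as $d$ grows (Theorem 4.4).

### 1.2 Related Work

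**Regression by diffusion.** Statistical rates for conditional diffusion models are studied in [1, 2], and bootstrap inference from averages of generated responses in [3]. Our results concern the use of a trained network, so they can be combined with any $L^2$ training guarantee.

**Cost of diffusion models.** The closest work on computing expectations is the multilevel method of Haji-Ali, Pereyra, Shaw and Zygalakis [4], whose cost is of order $\varepsilon^{-2}$ in its best regime. The sampler of Chen, Chewi, Daskalakis and Rakhlin [5] needs only $\operatorname{polylog}(1/\varepsilon)$ evaluations per sample in fixed dimension, so averaging its outputs costs $\widetilde O(\varepsilon^{-2})$. Xun and Price [6] prove that one sample can require $\widetilde\Omega(\sqrt d)$ evaluations. The trade-off between score accuracy and sampling cost is developed in [7, 8], and [7] uses polynomial extrapolation inside its sampler. Lower bounds for sampling do not apply to means, whose cost turns out not to grow with dimension at fixed relative accuracy.

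**Sources of the techniques.** It is well known from Tweedie's formula [9] that the denoiser tends to the mean at infinite noise. We extrapolate to that limit in the manner of Richardson; see [10] for extrapolation from perturbed data. Querying along a random line, so that each point is typical, is the idea of random self-reduction [11]. Our lower bounds use Gaussian priors as in [12], answers borrowed from a null distribution as in [6], and Bakhvalov's random bumps [13]. Lemma 5.4 adapts the zero-counting argument for Gaussian mixtures of Kalai, Moitra and Valiant [14], who also use polynomials with matching signs.

### 1.3 Notations and Paper Organization

We write $\|\cdot\|$ for the Euclidean norm, $Z$ for a standard Gaussian vector, and $\varphi_v$ for the centered Gaussian density with covariance $vI$. Positive constants $c,C$ may change between lines, and $\widetilde O$ hides logarithms. Sections 2 and 3 set up the problem and the algorithm. Section 4 states the results, Section 5 outlines the arguments, and Section 6 concludes. The Appendix contains full proofs.

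## 2 Preliminaries

Fix $x$. All laws of $Y$ below are conditional on $X=x$.

**OU process.** Let $\sigma_t^2=1-e^{-2t}$, and let $p_t$ be the density of $\overline Y_t=e^{-t}Y+\sigma_tZ$. The reverse drift is $b(t,y,x)=y+2\nabla\log p_t(y)$.

**Denoiser.** For a center $y_c$ and a scale $R>0$, put
$$U=\frac{Y-y_c}{R},\qquad \lambda=\frac{R^2}{e^{2t}-1},\qquad \theta=\frac{\sqrt\lambda\,(y-e^{-t}y_c)}{\sigma_t}.$$
Then $\overline Y_t$ corresponds to $\Theta_\lambda=\lambda U+\sqrt\lambda Z$. Let
$$\kappa_{\lambda,\theta}(u)=e^{\langle\theta,u\rangle-\lambda\|u\|^2/2},\qquad \Phi(\lambda,\theta)=\mathbb E\kappa_{\lambda,\theta}(U),\qquad m(\lambda,\theta)=\frac{\mathbb E[U\kappa_{\lambda,\theta}(U)]}{\Phi(\lambda,\theta)}.$$
Here $\Phi(\lambda,\cdot)$ is the density of $\Theta_\lambda$ with respect to $\mathcal N(0,\lambda I)$, and $m(\lambda,\theta)=\mathbb E[U\mid\Theta_\lambda=\theta]$. In particular, $m(0,0)=\mathbb EU$. Tweedie's formula reads
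$$b=y+2\sigma_t^{-2}\{e^{-t}(y_c+Rm)-y\}.$$
Define $\widehat m$ from $\widehat s$ by the same relation, so that evaluating one is equivalent to evaluating the other. Since $|d\lambda/dt|=2R^2e^{-2t}\sigma_t^{-4}$, over corresponding ranges we have
$$\int\mathbb E\|(\widehat s-b)(t,\overline Y_t,x)\|^2dt=2\int\mathbb E\|(\widehat m-m)(\lambda,\Theta_\lambda)\|^2d\lambda.\tag{1}$$

**Standard facts.** Let $q_1(u)=(1-|u|)_+$. This density is log-concave, with mean 0 and variance $1/6$.

- **(F1)** For compactly supported laws $P,P'$ of $U$, the integral $\int_0^{\lambda_*}\mathbb E_P\|m_P-m_{P'}\|^2d\lambda$ equals twice the KL divergence between the corresponding laws of $\Theta_{\lambda_*}$ [15].
- **(F2)** Gaussian convolution does not increase the number of sign changes of a bounded function on $\mathbb R$ [16].
- **(F3)** For polynomials of degree at most $2k$, the norms of $L^1(q_1)$, $L^2(q_1)$ and $C^1[-1,1]$, the largest absolute coefficient, and the Mahler measure agree up to factors $C^k$, with $C$ absolute. This follows from the Markov, Chebyshev and Mahler inequalities [17]. The Mahler measure of $a\prod(u-z_j)$ is $|a|\prod\max(1,|z_j|)$.
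- **(F4)** A density proportional to $q_1\kappa_{\lambda,\theta}$ has variance at most $1/\lambda$ [18].

## 3 Problem Setting

**Evaluation model.** A method chooses $Q$ points $(t,y)$, receives $\widehat s(t,y,x)$ at each, and outputs an estimate. It may be adaptive and randomized, and its other computations are free. Like the second stage of [1], it has no other access to the network or the data.

**Extrapolation.** We want $m(0,0)$, but an $L^2$ guarantee says nothing about a single point. Consider instead the random curve
$$g(r)=m(r^2,rZ),\qquad r\in\mathbb R.$$
It is analytic near zero and passes through the target. At each small $r\ne0$, the point $rZ$ is typical for $\Theta_{r^2}$. We interpolate $g$ on a randomly shifted grid that avoids zero.

**Algorithm 1 (Regression by extrapolation).**

1. **Input:** $Q\ge1$, $\delta\in(0,1]$, $\alpha\in(0,1)$, and a ball with center $y_c$ and radius $R\ge1/2$ that contains $Y$. Set
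$$\rho=\frac{\log(3/2)}{\log(4e/\alpha)},\qquad \Delta=\frac{\rho\,\delta^{1/(Q+1)}}Q.$$
2. Draw independent $Z\sim\mathcal N(0,I_d)$ and $V\sim\mathrm{Unif}[1/4,1/2]$.
3. For the $Q$ integers $-\lfloor\frac{Q-1}2\rfloor\le j\le\lceil\frac{Q-1}2\rceil$, set
$$r_j=\Delta(j-V),\qquad t_j=\tfrac12\log(1+R^2/r_j^2),\qquad y_j=e^{-t_j}y_c+\operatorname{sgn}(r_j)\sigma_{t_j}Z.$$
4. With $w_j=\prod_{i\ne j}\frac{V-i}{j-i}$, compute
$$\widehat f(x)=\sum_jw_je^{t_j}\Big\{y_j+\frac{\sigma_{t_j}^2}{2}\big(\widehat s(t_j,y_j,x)-y_j\big)\Big\}.$$
5. **Output:** $\widehat f(x)$ and the ball around it with the radius in (2) below.

## 4 Theoretical Analysis

**Assumption 4.1 (Bounded Support).** The response lies in $[0,1]^d$.

**Assumption 4.2 (Lipschitz Density).** Its conditional density is $L$-Lipschitz on $\mathbb R^d$. In the lower bounds, $L$ exceeds a constant depending only on $d$.

**Assumption 4.3 (Drift Accuracy).** For a known $\delta\in(0,1]$ and $T_0\le(\log2)/2$,
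$$\int_{T_0}^T\mathbb E\|(\widehat s-b)(t,\overline Y_t,x)\|^2dt\le\delta^2.$$

Call a law and a drift satisfying these assumptions an *admissible pair*. Let $e_Q(\delta)$ be the infimum of all $\varepsilon$ for which some method with $Q$ evaluations estimates $f_0(x)$ within $\varepsilon$, with probability at least $3/4$, on every admissible pair.

*Remark 4.1.* The first two assumptions are those of [1]. Our hard instances do not depend on $x$. They therefore also satisfy the assumption in [1] that the score is Lipschitz in $x$, and evaluations at other covariates do not help. Their drifts are accurate on all of $(0,\infty)$, so the lower bounds hold for every $T_0$ and $T$.

**Theorem 4.1 (Upper Bound).** Let $Y$ have any law in the ball given to Algorithm 1. If Assumption 4.3 holds with $T\ge\log(5R/\Delta)$, then with probability at least $1-\alpha$,
$$\|\widehat f(x)-f_0(x)\|\le\frac{13R}{\alpha\rho}\,Q\,\delta^{Q/(Q+1)}.\tag{2}$$

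**Theorem 4.2 (Lower Bound in Every Dimension).** There is an absolute constant $c>0$ such that, for all $d,Q\ge1$,
$$e_Q(\delta)\ge c\max\{\delta,\ Q^{-9/2}\delta^{2Q/(2Q+1)}\}.$$

**Theorem 4.3 (Exact Exponent).** If $d\ge3Q+2$, then $e_Q(\delta)\ge c_d\,\delta^{Q/(Q+1)}$, where $c_d>0$ depends only on $d$.

*Remark 4.2.* Some condition on $d$ is necessary. For $d=Q=1$, evaluate $\widehat m$ at a uniform point of $[\eta,2\eta]\times[-\eta,\eta]$. On this rectangle $|m-m(0,0)|\le3\eta$, and $\Theta_\lambda$ has density at least $c\eta^{-1/2}$. By (1), the root mean square error is $O(\eta+\delta\eta^{-3/4})$ for large $T$. Taking $\eta=\delta^{4/7}$ beats $\delta^{1/2}$.

**Theorem 4.4 (Medians).** Fix $d\ge2$, $K>0$ and $\beta<2(d-1)/(d+3)$, and let $\delta=\varepsilon^K$. Suppose a method comes within $\varepsilon$ of a conditional median of the first coordinate of $Y$, with probability at least $3/4$, on every admissible pair. For all sufficiently small $\varepsilon$, it needs at least $\varepsilon^{-\beta}$ evaluations.

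For comparison, when $K>2$, one evaluation suffices for the mean.

**Corollary 4.5 (Evaluation Complexity).** Fix $d$, let $T\ge\log(1/\delta)$, and let $\delta$ be sufficiently small. Uniformly over $\delta\log^2(1/\delta)\le\varepsilon\le\sqrt\delta$, the number of evaluations needed to estimate $f_0(x)$ within $\varepsilon$ is
$$\Theta\left(\frac{\log(1/\delta)}{\log(\varepsilon/\delta)}\right).$$

**Corollary 4.6 (Confidence Regions).** Let Assumption 4.1 hold, with $T_0\le(\log 2)/2$ and $T\asymp\log n$. Suppose the integral in Assumption 4.3, averaged over training and a new covariate $X$, is $\widetilde O(n^{-\gamma})$. For fixed $\alpha$ and large $n$, Algorithm 1 with $Q=\lceil\log n/\log\log n\rceil$ gives a ball of radius $\widetilde O(n^{-\gamma/2})$ that contains $f_0(X)$ with probability at least $1-2\alpha$.

*Remark 4.3.* The hypothesis is the bound of [1, Theorem 5.8] under the tuning of [1, Theorem 4.1]. The interval of [1] has length at least of order $n^{-1/(2(d+3)(d_{\mathcal X}+d+4))}$, which is polynomially larger. Our coverage is conservative, and it is averaged over $X$ because the training guarantee is.

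## 5 Proof Sketch

### 5.1 Bound the Extrapolation Error

The $w_j$ are the Lagrange weights for evaluation at $r=0$, so they sum to one. Thus
$$\frac{\widehat f(x)-f_0(x)}R=\Big\{\sum_jw_jg(r_j)-g(0)\Big\}+\sum_jw_j(\widehat m-m)(r_j^2,r_jZ).\tag{3}$$

**Lemma 5.1.** With probability at least $1-\alpha/2$, the first term in (3) has norm at most $3(Q\Delta/\rho)^Q$.

**Lemma 5.2.** The second term in (3) has expected norm at most $5\delta/\Delta$.

### 5.2 Reduce the Lower Bounds to Linear Observations

For the lower bounds, take $U=2Y-\mathbf 1$ and $q(u)=\prod_jq_1(u_j)$. Call $h:[-1,1]^d\to\mathbb R$ *regular* if $\mathbb E_qh=0$, $|h|\le1/2$, and $h$ is 1-Lipschitz. The density $q(1+h)$ then gives a response satisfying Assumptions 4.1 and 4.2, and $\mathbb EU=\mathbb E_q[hU]$. Put
$$A_h=\mathbb E_q[h\mid\Theta_\lambda=\theta],\qquad B_h=\mathbb E_q[hU\mid\Theta_\lambda=\theta].$$
The denoiser of $q(1+h)$ is
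$$m_h=\frac{m_0+B_h}{1+A_h}=m_0+\frac{\nabla_\theta A_h}{1+A_h}.\tag{4}$$
When $h$ is not regular, we truncate denominators below at $1/2$ so that answers remain defined. The *cost* of a proposed $\widehat m$ is the right side of (1), integrated over $(0,\infty)$. By (F1) and $\mathrm{KL}\le\chi^2$, answering with $m_0$ for all $\lambda\le\lambda_*$ contributes a cost of at most
$$4\,\mathbb E_qA_h(\lambda_*,\Theta_{\lambda_*})^2.\tag{5}$$

**Lemma 5.3.** Let $(h,\widehat m)$ be built from countably many independent standard Gaussians $\xi$, with $h$ linear in $\xi$, and let it be admissible with probability at least $0.9$. Suppose each answer is a known function of finitely many linear forms in $\xi$, determined by the query. Suppose also that for any $Q$ queries there is a unit vector $v$ such that $\langle v,\mathbb E_q[hU]\rangle$ has $L^2$ distance at least $\eta$ from the span of their forms. Then $e_Q(\delta)\ge\eta/4$.

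### 5.3 Count Sign Changes

For a scalar response, each evaluation accounts for at most two sign changes, whatever its noise level.

**Lemma 5.4.** Let $(\lambda_i,\theta_i)$, $i\le n_0$, be distinct, with $\lambda_i>\lambda_*>0$. Let finitely many points $z$ have multiplicities $l_z$ with sum $l\ge1$. Let $\mathcal G$ be the span of the $N=2n_0+l$ functions
$$\kappa_{\lambda_i,\theta_i}(u),\qquad u\kappa_{\lambda_i,\theta_i}(u),\qquad u^j\kappa_{\lambda_*,z}(u)\quad(0\le j<l_z).$$
Then:

1. Every member of $\mathcal G$ has at most $N-1$ sign changes.
2. No nonzero polynomial of degree below $N$ is orthogonal to $\mathcal G$ in $L^2(q_1)$.

The next lemma is the main step. It shows that a very accurate linear rule for the mean must put substantial weight on small $\lambda$. Corrupting the answers at small $\lambda$ costs little.

**Lemma 5.5.** Let $d=1$, $k=2Q+1$ and $0<r\le1$. Take at most $Q$ distinct points $(\lambda_i,\theta_i)$ with $\lambda_i>0$ and $\lambda_i\ne r^2$. On polynomials of degree at most $k$, with the $L^2(q)$ norm, consider the functional
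$$F(h)=\mathbb E_q[hU]-a_0\mathbb E_qh-\sum_i(a_iA_h+a_i'B_h)(\lambda_i,\theta_i).$$
If $\sum_{\lambda_i<r^2}(|a_i|+|a_i'|)\le(20(Q+1))^{-2}$, then $\|F\|\ge r^{k-1}(Ck^2)^{-k}$, with $C$ absolute.

### 5.4 Use the Additional Coordinates

For Theorem 4.3, we take $h$ multilinear, so that $A_h=h(m_0)$. With enough coordinates, a polynomial of degree $Q+1$ can have double zeros at all $Q$ queries and still move the mean. For Theorem 4.4, we place independent oscillations along the hyperplane $u_1=0$. Evaluations at high noise see none of them, and each evaluation at low noise sees at most one.

## 6 Conclusion

The sampling stage of [1] can be replaced by $O(\log(1/\delta)/\log\log(1/\delta))$ parallel evaluations, and this order is optimal. No comparable saving is possible for marginal medians of a multivariate response.

The lower bounds concern black-box use of an $L^2$-accurate drift. We do not claim that a particular training algorithm produces our hard drifts. The exact exponent for $d<3Q+2$ remains open, as does the cost of reaching error $O(\delta)$ with no logarithmic loss.

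## Appendix

### A Upper Bound

**Proof of Lemma 5.1.** Let $\Gamma(Z)=\mathbb E_Ue^{|\langle Z,U\rangle|+1/2}$. Since $\|U\|\le1$, we have $\mathbb E\Gamma\le2e$. Hence $\Gamma\le4e/\alpha$ with probability at least $1-\alpha/2$. On this event, for complex $|\zeta|\le\rho<1$, Jensen's inequality gives
$$\mathbb E_U\big|e^{\zeta\langle Z,U\rangle-\zeta^2\|U\|^2/2}-1\big|\le\Gamma^\rho-1\le\tfrac12.$$
So the denominator of $g(\zeta)$ has modulus at least $1/2$, and its numerator has norm at most $3/2$. Thus $g$ is analytic on the disc, with $\|g\|\le3$. Hermite's remainder formula is
$$g(0)-\sum_jw_jg(r_j)=\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{g(\zeta)}\zeta\prod_j\frac{-r_j}{\zeta-r_j}\,d\zeta.$$
The claim follows from $|r_j|\le Q\Delta/2\le\rho/2$. ∎

**Proof of Lemma 5.2.** Write the index range as $-j_-\le j\le j_+$, where $j_+-j_-\in\{0,1\}$. Pairing $i$ with $-i$ gives $\prod_i|V-i|\le Vj_-!\,j_+!$. Since the central binomial coefficient is largest,
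$$\prod_{i\ne j}|j-i|=(j_-+j)!\,(j_+-j)!\ge j_-!\,j_+!.$$
Therefore $|w_j|\le V/|j-V|\le\Delta/(2|r_j|)$.

Let $\mathcal E(r)^2=\mathbb E\|(\widehat m-m)(r^2,\Theta_{r^2})\|^2$. Jensen's inequality gives
$$\mathbb E_Z\Phi(r^2,rZ)^{-1}\le\mathbb E\,e^{-r\langle Z,U\rangle+r^2\|U\|^2/2}\le e^{r^2}.$$
By Cauchy–Schwarz, $\mathbb E\|(\widehat m-m)(r^2,\pm rZ)\|\le\sqrt e\,\mathcal E(r)$ for $0<r\le1$.

The variables $|r_j|$ have density $4/\Delta$ on nonoverlapping subintervals of $I=[\Delta/4,\rho/2]$. All corresponding times lie in $[T_0,T]$, so (1) gives $\int_Ir\mathcal E(r)^2dr\le\delta^2/4$. The expected norm is therefore at most
$$2\sqrt e\int_I\frac{\mathcal E(r)}r\,dr\le2\sqrt e\Big(\int_{\Delta/4}^\infty r^{-3}dr\Big)^{1/2}\frac\delta2=\frac{\sqrt{8e}\,\delta}\Delta\le\frac{5\delta}{\Delta}.\qquad∎$$

**Proof of Theorem 4.1.** By the two lemmas and Markov's inequality, with probability at least $1-\alpha$ the norm of (3) is at most
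$$3(Q\Delta/\rho)^Q+\frac{10\delta}{\alpha\Delta}=\Big(3+\frac{10Q}{\alpha\rho}\Big)\delta^{Q/(Q+1)}.\qquad∎$$

### B Lower Bound in Every Dimension

**Proof of Lemma 5.3.** Fix the method's random seed, and reveal the linear forms themselves. Each query is a function of earlier observations. By induction, the conditional law of $\xi$ given the transcript is the same as if the realized queries had been fixed in advance. The target $\langle v,\mathbb E_q[hU]\rangle$ is thus conditionally Gaussian, with standard deviation at least $\eta$.

Error at most $\eta/4$ for $\mathbb EY$ implies error at most $\eta/2$ for this target. That event has probability at most $\mathbb P(|\mathcal N(0,1)|\le1/2)<0.4$. A method successful on every admissible pair would achieve probability at least $0.9\cdot0.75$. ∎

**Proof of Lemma 5.4.** For part 1, induct on $n_0$. If $n_0=0$, Rolle's theorem shows that a nonzero exponential polynomial of order $l$ has at most $l-1$ zeros.

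Otherwise, let $v=1/\max_i\lambda_i$, with the maximum attained by $n'$ indices. Each generator is a combination of derivatives of a Gaussian density. Subtracting $v$ from all variances writes $G\in\mathcal G$ as
$$G=\varphi_v*\Big(G_0+\sum_{i=1}^{n'}D_i\Big).$$
Here each $D_i$ is a combination of a point mass and its first derivative. The function $G_0$ has the form in the lemma, with parameters $n_0-n'$ and $l$, so it has at most $N-2n'-1$ sign changes.

Suppose $G_0\not\equiv0$. Near the location of each $D_i$, choose a short interval containing no zero of the analytic function $G_0$. On it, replace $G_0$ by a function that is constant on each half. Choose the two values so that its mass and centered first moment match those of $D_i$. Each replacement adds at most two sign changes, because the signs on both sides of the interval agree. If $G_0\equiv0$, the same steps have at most $2n'-1$ sign changes in total.

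In both cases, (F2) shows that the convolution with $\varphi_v$ has at most $N-1$ sign changes. As the intervals shrink to the locations of the $D_i$, this convolution converges pointwise to $G$. Pointwise limits cannot add sign changes, which proves part 1.

For part 2, note that the $N$ generators are linearly independent. If their pairing with polynomials of degree below $N$ were singular, some nonzero $G\in\mathcal G$ would be orthogonal to all these polynomials. By part 1, one such polynomial has the same sign as $G$, a contradiction. ∎

**Proof of Lemma 5.5.** Call a point *low* if $\lambda_i<r^2$ and *high* otherwise. Let there be $n_1$ low points and $n_2$ high points.

*Step 1: move the low points to the level $r^2$.* Put $\psi_h(\theta)=\mathbb E_q[h\kappa_{r^2,\theta}]$. For $0\le\lambda<r^2$,
$$\mathbb E_q[h\kappa_{\lambda,\theta'}]=\int\varphi_{r^2-\lambda}(\theta-\theta')\psi_h(\theta)\,d\theta.$$
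Use this identity and its derivative in $\theta'$. With the high terms omitted, $F(h)$ equals $\int f\psi_h$, where $v_i=r^2-\lambda_i$ and
$$f(\theta)=\Big(\frac\theta{r^2}-a_0\Big)\varphi_{r^2}(\theta)-\sum_{\rm low}\frac{a_i+a_i'(\theta-\theta_i)/v_i}{\Phi(\lambda_i,\theta_i)}\,\varphi_{v_i}(\theta-\theta_i).$$

*Step 2: find an interval on which $f$ is large.* On one of $[r,2r]$ and $[-2r,-r]$, the first term has modulus at least $1/(20r^2)$. Divide that interval into $Q+1$ equal pieces. One piece has no $\theta_i$ in its interior. Its middle third $I$ has length $\ell=r/(3(Q+1))$ and lies at distance at least $\ell$ from every $\theta_i$.

For all $v>0$,
$$\varphi_v(z)\le\frac1{2|z|},\qquad \frac{|z|\varphi_v(z)}v\le\frac1{2z^2}.$$
At low points, Jensen's inequality gives $\Phi\ge e^{-1/2}$. Hence the sum in $f$ has modulus at most $\ell^{-2}(20(Q+1))^{-2}=9/(400r^2)$ on $I$. It follows that
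$$|f|\ge\frac1{40r^2}\quad\text{on }I.\tag{6}$$

*Step 3: match the signs.* By Lemma 5.4(1), $f$ changes sign at $l\le2n_1+1$ points $z_1,\dots,z_l$. Counting dimensions gives a nonzero polynomial $h$ of degree at most $l+2n_2\le k$ such that $\psi_h(z_j)=0$ for all $j$, and $A_h=B_h=0$ at all high points.

The function $\psi_h$ has no other zero, and each $z_j$ is simple. Otherwise $h$ would be orthogonal to a space of dimension $l+2n_2+1$ of the type in Lemma 5.4, contrary to part 2. So $f\psi_h$ has constant sign, and
$$|F(h)|=\int|f||\psi_h|.\tag{7}$$

*Step 4: bound $\psi_h$ from below.* Let $u_1,\dots,u_p$ be the sign changes of $h$ in $(-1,1)$, so $p\le k$. Put $\omega=\ell/(k+1)$ and
$$\pi(u)=\prod_j(u-u_j),\qquad P(u)=\prod_j\frac{e^{\omega u}-e^{\omega u_j}}\omega=\sum_{j=0}^p\beta_je^{j\omega u}.$$
Then $|\beta_j|\le(3/\omega)^k$, and $P/\pi\ge e^{-1}$ on $[-1,1]$. Thus $hP$ has constant sign there. The polynomials $h\pi$ and $h$ have the same Mahler measure. For $|\theta|\le2$, (F3) therefore gives
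$$\Big|\sum_j\beta_j\psi_h(\theta+j\omega)\Big|=\mathbb E_q[|hP|\kappa_{r^2,\theta}]\ge e^{-4}\mathbb E_q|h\pi|\ge C^{-k}\|h\|_{L^2(q)}.$$
Integrating $\theta$ over the first subinterval of $I$ of length $\omega$ yields
$$\int_I|\psi_h|\ge C^{-k}\omega^{k+1}\|h\|_{L^2(q)}.$$
Combine this with (6), (7) and $\omega\ge r/(Ck^2)$, absorbing one factor $k^2$ into $C^k$. ∎

**Proof of Theorem 4.2.** First take $h=\pm\delta u_1/2$ and $\widehat m=m_0$. By (5) and Jensen's inequality, the cost is at most $4\mathbb E_qh^2\le\delta^2$. The two instances give identical answers, and their values of $f_0(x)$ differ by $\delta/12$. Hence
$$e_Q(\delta)\ge\delta/24.\tag{8}$$

For the other bound, we perturb only the first coordinate. The other coordinates of $m_h$ then equal those of $m_0$, so we may assume $d=1$.

Let $k=2Q+1$ and $r=C_1k^2\delta^{1/k}$, with $C_1$ chosen below. If $r>1$, then $\delta^{1-1/k}<C_1k^2\delta$ and (8) suffices. So assume $r\le1$.

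Let $\phi_j$ be the orthonormal polynomial of degree $j$ for $q$, and set $h=\tau\sum_{j=1}^k\xi_j\phi_j$ with $\tau=C_0^{-k}$. By (F3), $h$ is regular with probability at least $0.95$ when $C_0$ is a large absolute constant.

For $\lambda>r^2$, answer with $m_h$. Put $\nu=c_0\delta/r$, and partition $(0,r^2]\times\mathbb R$ into rectangles of diameter at most $\nu$. Give each rectangle two fresh standard Gaussians $\xi',\xi''$. Throughout that rectangle, answer
$$\widehat m=\frac{m_0+B_h+\nu\xi'}{\max(1/2,\ 1+A_h+\nu\xi'')},$$
with $m_0,A_h,B_h$ evaluated at its center.

For regular $h$, both partial derivatives of $m_h$ are posterior covariances of modulus at most 1. Hence $|\widehat m-m_h|\le2\nu(1+|\xi'|+|\xi''|)$ on the rectangle. Given $h$, the expected cost is at most $C\nu^2r^2=Cc_0^2\delta^2$. For small $c_0$, the pair is admissible with probability at least $0.9$.

Fix $Q$ queries. Replace those with $\lambda\le r^2$ by the centers of their rectangles, and discard repetitions. The squared $L^2$ distance from $\mathbb E_q[hU]$ to a linear combination of the observed forms is
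$$\tau^2\|F\|^2+\nu^2\sum_{\rm low}(a_i^2+a_i'^2).$$
Here $F$ is as in Lemma 5.5, with $a_0$ chosen so that $F(1)=0$.

If the coefficient condition of that lemma holds, then $\tau\|F\|\ge\delta/r$ for a sufficiently large absolute $C_1$. If it fails, Cauchy–Schwarz shows that the second term is at least $c\nu^2Q^{-5}$. Lemma 5.3 now gives
$$e_Q(\delta)\ge cQ^{-5/2}\delta/r\ge c'Q^{-9/2}\delta^{2Q/(2Q+1)}.\qquad∎$$

### C Exact Exponent

**Proof of Theorem 4.3.** Constants here may depend on $d$. Put $r=\delta^{1/(Q+1)}$. By (8), we may assume that $r$ is below a small constant. Let
$$h(u)=\tau\sum_{1\le|S|\le Q+1}r^{Q+1-|S|}\,\xi_S\prod_{j\in S}u_j,$$
where $S$ ranges over subsets of $\{1,\dots,d\}$. With probability at least $0.9$, we have $\sum|\xi_S|\le C$. On this event, $h$ is regular for small $\tau$, and
$$\|\nabla h(u)\|\le C\tau\max(r,\|u\|_\infty)^Q.$$

Write $z=m_0(\lambda,\theta)$, $\Lambda=\max(1,\lambda)$ and $a=\min(1,\sqrt\lambda)$. The posterior under $q$ is a product measure, so $A_h=h(z)$. By (F4) and boundedness, $0\le\partial z_j/\partial\theta_j\le1/\Lambda$. By (4), $m_h$ is therefore determined by the linear forms $h(z)$ and $\nabla h(z)$, and
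$$\|m_h-m_0\|\le C\tau\Lambda^{-1}\max(r,\|z\|_\infty)^Q.\tag{9}$$
Call a query *hidden* if fewer than $Q$ coordinates satisfy $|z_j|\ge r$. Answer hidden queries with $m_0$, and all others with $m_h$.

*Cost.* Under $q$, the coordinates of $z=m_0(\lambda,\Theta_\lambda)$ are independent. We claim that
$$\mathbb E_q|z_j|^{2Q}\le Ca^{2Q},\qquad \mathbb P_q(|z_j|<r)\le Cr/a.\tag{10}$$
The first bound follows from $|z_j|\le\min(1,|\theta_j|)$.

For the second, suppose $|\theta_j|\le\Lambda/2$. The posterior density of $U_j$ is then at most $C\sqrt\Lambda$. This is immediate for $\lambda\le1$. For $\lambda>1$, it holds because the density is proportional to $q_1(u)e^{-\lambda(u-\theta_j/\lambda)^2/2}$ with $|\theta_j/\lambda|\le1/2$. The posterior variance $\partial z_j/\partial\theta_j$ is thus at least $c/\Lambda$ on this range.

Since $z_j$ is odd and increasing in $\theta_j$ and $r$ is small, $|z_j|<r$ forces $|\theta_j|\le Cr\Lambda$. Each coordinate of $\Theta_\lambda$ has density at most $(\lambda\Lambda)^{-1/2}$. This proves (10).

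At a hidden query, at least $d-Q+1\ge2Q+3$ coordinates satisfy $|z_j|<r$. For $\lambda>r^2$, take a union bound over sets of $2Q+3$ such coordinates, and apply the moment bound to the others. For $\lambda\le r^2$, use only the moment bound. Since $1+h\le3/2$, (9) and (10) bound the cost by
$$C\tau^2\Big(r^{2Q+2}+\int_{r^2}^\infty\Lambda^{-2}a^{2Q}(r/a)^{2Q+3}d\lambda\Big)\le C\tau^2r^{2Q+2}.$$
This is at most $\delta^2$ when $\tau$ is a small constant.

*Remaining uncertainty.* Let $z^{(1)},\dots,z^{(p)}$, with $p\le Q$, correspond to the queries that are not hidden. Choose distinct indices $j_i$ greedily so that $|z^{(i)}_{j_i}|\ge r$. Since $d>2Q$, there is a unit vector $v$ that vanishes at these indices and is orthogonal to every $z^{(i)}$. Consider
$$h^*(u)=\tau r^Q\langle v,u\rangle\prod_{i=1}^p\Big(1-\frac{u_{j_i}}{z^{(i)}_{j_i}}\Big).$$
This polynomial is multilinear, and it has the form of $h$ with coefficients $|\xi_S^*|\le1$. Two of its factors vanish at each $z^{(i)}$, so all observed forms vanish at $\xi^*$. On the other hand, $\langle v,\mathbb E_q[h^*U]\rangle=\tau r^Q/6$. The distance in Lemma 5.3 is therefore at least $\tau r^Q/(6\|\xi^*\|)\ge c_d\,\delta^{Q/(Q+1)}$. ∎

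### D Medians

**Proof of Theorem 4.4.** Fix $a>0$ with $\beta<2(d-1)/(d+3+4a)$, and an integer $k$ to be chosen below. Constants may depend on $d,a,k$. Write $u=(u_1,u')$ and $\theta=(\theta_1,\theta')$.

Tile $[-1/2,1/2)^{d-1}$ by $J=W^{-(d-1)}$ cubes $D_j$, with side $W$ and centers $x_j$. Set $w=W^{1+a}$. Choose a smooth $\chi$ supported in $[-1/2,1/2]$ with $\chi^{(k-1)}(0)=-1$, and a smooth density $\phi$ supported in $[-1/4,1/4]^{d-1}$. Define
$$q(u)h_j(u)=\tau w\,\chi^{(k)}(u_1/w)\,\phi\big((u'-x_j)/W\big),\qquad h=\sum_j\xi_jh_j,$$
where the $\xi_j$ are now independent uniform signs. The supports are disjoint, and $q\ge2^{-d}$ on them. Hence $h$ and all $\pm h_j$ are regular for a small constant $\tau$.

With $S=\sum_j\xi_j$, integration gives
$$\mathbb P_h(U_1\le0)=\tfrac12-\tau w^2S/J.$$
The density of $U_1$ is positive on $(-1,1)$ and at most $3/2$. Its unique median therefore has the sign of $S$ and modulus at least $2\tau w^2|S|/(3J)$.

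*The drift and its cost.* Let $\lambda_*=W^{-2-a}$. If $\lambda>\lambda_*$ and $\theta'/\lambda\in D_j$, answer with $m_{\xi_jh_j}$. Otherwise answer with $m_0$.

We have $qh=w^k\partial_1^kG$ for a function $G$ with $\|G\|_{L^1}\le C$. By (5) and $|A_h|\le1/2$, the cost from $\lambda\le\lambda_*$ is at most
$$2\|(qh)*\varphi_{1/\lambda_*}\|_{L^1}\le C(w\sqrt{\lambda_*})^k=CW^{ak/2}.$$

For $\lambda>\lambda_*$, let $\tilde h$ be the perturbation used in the answer. Then
$$m_h-m_{\tilde h}=\frac{\mathbb E_q[(h-\tilde h)(U)\,(U-m_{\tilde h})\mid\Theta_\lambda=\theta]}{1+A_h}.$$
The integrand vanishes unless $\|U'-\theta'/\lambda\|_\infty\ge W/4$. Jensen's inequality and a Gaussian tail bound give a mean square error of at most $Ce^{-\lambda W^2/32}$. The total cost is thus at most
$$CW^{ak/2}+CW^{-2}e^{-W^{-a}/32}.\tag{11}$$

Take $1/W$ to be the largest integer for which $\tau w^2J^{-1/2}>300\varepsilon$. Then $W\asymp\varepsilon^{2/(d+3+4a)}$. For a sufficiently large fixed $k$, (11) is at most $\varepsilon^{2K}$ for all small $\varepsilon$.

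*Number of evaluations.* Each answer depends on at most one sign. Suppose $Q\le10^{-6}J$. Reveal the relevant signs, and then further signs until exactly $Q$ are known. Write $S=S_1+S_2$ for the revealed and unrevealed parts. Then $S_1$ has variance $Q$, and $S_2$ is a sum of $J-Q$ signs that is independent of the output.

Chebyshev's inequality and the central limit theorem give, for large $J$,
$$\mathbb P(|S_1|>0.01\sqrt J)\le0.01,\qquad \mathbb P(|S_2|\le0.02\sqrt J)\le0.03.$$
Outside these events, the median of $U_1$ has the sign of $S_2$ and modulus greater than $2\varepsilon$. A successful estimate then identifies the sign of $S_2$. The success probability is therefore at most $0.54$. Hence $Q>10^{-6}J\ge\varepsilon^{-\beta}$ for small $\varepsilon$. ∎

### E Proofs of the Corollaries

**Proof of Corollary 4.5.** Let $H=\log(1/\delta)$ and $a=\log(\varepsilon/\delta)$, so that $2\log H\le a\le H/2$.

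Take $Q=\lceil4H/a\rceil$, $R=\sqrt d/2$ and $\alpha=1/4$. For small $\delta$, we have $Q\le H$ and $\log(5R/\Delta)\le H$. Theorem 4.1 gives error at most $CH\delta e^{a/4}\le C\delta e^{3a/4}\le\varepsilon$.

Conversely, at least one evaluation is needed. If $1\le Q\le H$ evaluations suffice, Theorem 4.2 gives
$$\frac H{2Q+1}\le a+\tfrac92\log H+C\le4a.$$
Hence $Q\ge H/(12a)$. This bound is trivial when $Q>H$. ∎

**Proof of Corollary 4.6.** Bound the averaged integral by $\delta_n^2=n^{-\gamma}\log^Cn$, and run Algorithm 1 with $\delta=\delta_n/\sqrt\alpha$. By Markov's inequality, Assumption 4.3 holds at $X$ with probability at least $1-\alpha$. The chosen $Q$ satisfies $\delta^{-1/(Q+1)}\le(\log n)^{\gamma/2}$, so $\log(5R/\Delta)=O(\log\log n)\le T$. Theorem 4.1 gives the stated radius and coverage. ∎
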